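# Minimax Sample Sizes for Integrative Structural Learning of Mixed Graphical Models

Claude

*Autonomous unpublished manuscript*

**Abstract**
Networks of mixed data types are often estimated jointly across related classes, in the hope that each class will need fewer observations. We determine the size of this saving for $K$ pairwise exponential Markov random fields on $p$ nodes with edge strength $\alpha$. The variables need only finite variances, and base measures and edge signs may differ between classes. Under a bounded joint width, order $\alpha^{-2}\{\log(eK/j)+(\log p)/j\}$ observations per class suffice to misclassify each vertex pair in fewer than $j$ classes. Under a bounded degree, order $\alpha^{-2}\{(\log p)/K+\sqrt{(\log p)/K}\}$ observations, plus an arbitrarily small power of $1/\alpha$, suffice to recover the union graph. Both procedures run in polynomial time and need no irrepresentability condition. Lower bounds match the first rate for $j\le\max(1,K/24)$, and the second up to its additive term.

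**Keywords** Data integration · Edge selection · Jackknife · Minimax rate · Mixed graphical model

## 1 Introduction

Genomic studies record counts, categories and continuous measurements on the same subjects. Mixed graphical models describe the conditional dependence among such variables [6, 16]. For a single discrete model of bounded width, order $\alpha^{-4}\log p$ observations recover the graph without an incoherence condition [12, 25], and order $\alpha^{-2}\log p$ suffice for Ising models of bounded degree [24]. Shah et al. [21] treated bounded continuous variables. For unbounded variables, Yang et al. [27] assumed exponential tails and sparse eigenvalue conditions, while Smedira et al. [22] obtained sample sizes polynomial in $p$.

Subjects often fall into many small classes, such as tissues or tumor subtypes, whose networks overlap. Joint estimation began with Gaussian models [7, 9] and is still usually analyzed under irrepresentability [1]. Ren et al. [17] constructed an optimal chi-type test for an edge in $K$ Gaussian graphs of degree $d$, valid when the class size satisfies $n\gg d^2(K+\log p)^2$. Zhang et al. [28] and Xie and Honorio [26] reached class sizes proportional to $(\log p)/K$ for precision matrices and Ising models. They assumed incoherence, and that class parameters are random perturbations of one common parameter.

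For general mixed models, Liu and Zhang [15, Proposition 2] proved edge selection consistency of a group-penalized pseudo-likelihood. With their regularity constants held fixed, their conditions require
$$n\gtrsim (K^4p^4+K^2p^2\alpha^{-2})\log p. \tag{1}$$
This requirement grows with $K$, so it does not explain the benefit of integration seen in their simulations.

In this paper, we replace (1) by minimax sample sizes, using different estimators. The first result is an error bound that holds simultaneously at every level between the worst class and the average class. The second recovers the union graph even when $n\ll\alpha^{-2}$ and $n\ll K$, so that no single class can reveal a weak edge. To our knowledge, neither guarantee was previously available for mixed models or for Ising models.

Several ingredients come from earlier work. Base measures are removed by comparing pairs of observations [14, 27], and heavy tails are handled by truncation [8]. Our edge score is the doubly robust odds ratio score [5, 23], written as a weighted interaction screening loss [24]. Ren et al. [18] exploited a similar second-order bias in the Gaussian case. Bounding a parameter error by flipping one coordinate follows [12]. The jackknife weights are those of [20], and jackknifing against incidental parameter bias is familiar from panel data [10]. What we add is a convex program that controls the error on all subsets of classes at once, and a refinement that uses this control to detect signals below $n^{-1/2}$.

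Section 2 describes the model and the estimators. Section 3 gives the assumptions and results, Sect. 4 covers computation, and Sect. 5 discusses limitations. All proofs are in the Supplementary Information, which follows Sect. 5.

## 2 Integrative Learning of Many Mixed Graphical Models

### 2.1 Pairwise Exponential Markov Random Fields

For $k=1,\dots,K$, we independently observe $n$ independent draws from
$$\mathcal P^{(k)}(dx)\propto\exp\Big\{\sum_{r<s}B_r(x_r)^\top\theta^{(k)}_{rs}B_s(x_s)\Big\}\prod_{r=1}^p\nu^{(k)}_r(dx_r).$$
The statistics $B_r\in\mathbb R^{m_r}$ are known, $m_r\le m$, and $\theta_{sr}=\theta_{rs}^\top$. The $\sigma$-finite measures $\nu_r^{(k)}$ are unknown. They absorb all node potentials, so the model of [15] is included. Put $E^{(k)}=\{(r,s):\theta_{rs}^{(k)}\ne0\}$ and $E_\cup=\bigcup_kE^{(k)}$.

Norms and inner products are Euclidean or Frobenius. For quantities indexed by class, write
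$$M_j[a_k]=\max_{|A|=j}\frac1j\sum_{k\in A}a_k,\qquad \mathrm{rms}[a_k]=\Big(\frac1K\sum_k\|a_k\|^2\Big)^{1/2}.$$
Thus $M_j$ averages the $j$ largest entries. It is monotone, subadditive and positively homogeneous. Throughout, $p\ge3$, $0<\delta\le1/4$ and $L=\log(p/\delta)$.

For a pair $\omega=(x,x')$ of independent observations from one class, define
$$U_r=\{B_r(x_r)-B_r(x'_r)\}/\sqrt2,\qquad Z_{rs}=U_rU_s^\top,\qquad \chi_r=\mathbb 1\{\|U_r\|\le R\}.$$
Let $\varphi(z)=\log(1+e^{-2z})$. The constants $\rho,b,W,d$ used below are those of Sect. 3.1.

### 2.2 Data Integration Through Paired Pseudo-likelihood

Take $R=4/\rho$. Divide each class into two folds of $N=\lfloor n/4\rfloor$ disjoint pairs, and set
$$\varepsilon_j^2=\frac{\log(eK/j)+L/j}{N},\qquad \mathcal J=\{j\le K:\varepsilon_j\le1\}.$$

The first fold $\{\omega_{ki}\}$ gives a pilot estimate at each node $r$. Put $Z_t^{[j]}=\chi_r\mathbb 1\{\|U_t\|\le1/\varepsilon_j\}Z_{rt}$ and
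$$\hat\ell_{kj}(\beta)=\frac1N\sum_i\varphi\Big(\sum_{t\ne r}\langle\beta_t^{(k)},Z_t^{[j]}(\omega_{ki})\rangle\Big).$$
The parameter ranges over
$$\mathcal C=\Big\{\beta:\sum_{t\neq r}\max_k\|\beta_t^{(k)}\|\le W,\ \max_{t,k}\|\beta_t^{(k)}\|\le b\Big\}.$$
Minimizing the summed loss would control only the average class. We therefore introduce dual variables $u\in[0,1]^{K\times N}$. With $\mathrm{Ent}(u)=-u\log u-(1-u)\log(1-u)$, let
$$\Gamma_j(\beta,u)=M_j\Big[\hat\ell_{kj}(\beta)-\frac1N\sum_i\mathrm{Ent}(u_{ki})\Big]+W\max_{t\ne r}M_j\Big[\Big\|\frac2N\sum_iu_{ki}Z_t^{[j]}(\omega_{ki})\Big\|\Big].$$
The last term is modeled on the Dantzig selector [3]. The pilot $(\hat\beta_{rt}^{(k)})$ is the $\beta$-part of a solution to
$$\min_{\beta\in\mathcal C,\,u}\ \max_{j\in\mathcal J}\ \Gamma_j(\beta,u)/\varepsilon_j, \tag{2}$$
and is zero if $\mathcal J$ is empty.

The second fold gives one symmetric estimate per vertex pair. In class $k$, put
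$$w=\chi_r\chi_s\prod_{a\in\{r,s\}}\Big(1-\tanh\sum_{t\ne r,s}\langle\hat\beta_{at}^{(k)},Z_{at}\rangle\Big).$$
Writing $w_i$ and $Z_{rs,i}$ for the values on that fold, define
$$\hat\theta_{rs}^{(k)}\in\arg\min_{\|\vartheta\|\le b}\ \frac1N\sum_iw_i\exp\{-\langle\vartheta,Z_{rs,i}\rangle\}. \tag{3}$$
It suffices to solve (2) and (3) to within $1/N$ in objective value.

### 2.3 Pooling Weak Signals Across Classes

Fix an integer $q\ge1$. Compute $\hat\theta$ from half of each class, with $b=W$. With $C_1$ as in Proposition 1 below, start from
$$\hat E_0=\{(r,s):M_j[\|\hat\theta_{rs}^{(k)}\|]>C_1W\varepsilon_j\text{ for some }j\}.$$
Split the rest of each class into $4q$ batches of $qN'$ pairs, where $N'=\lfloor n/(16q^2)\rfloor$, and reset $R=4\sqrt{d+1}/\rho$.

Each round $i=1,\dots,2q$ uses two fresh batches per class. For $(r,s)\notin\hat E_{i-1}$, let $S_r,S_s$ be the neighborhoods in $\hat E_{i-1}$, and let $\chi=\prod_{t\in\{r,s\}\cup S_r\cup S_s}\chi_t$.

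1. *Local refit.* For $a\in\{r,s\}$ and a distribution $Q$ of pairs, put
$$g_a(\beta)=\sum_{t\in S_a}\langle\beta_t,Z_{at}\rangle,\qquad F_a(\beta,Q)=\int\chi\,\varphi(g_a(\beta))\,dQ.$$
Starting at $(\hat\theta_{at}^{(k)})_{t\in S_a}$, take $q$ safeguarded Newton steps
$$\beta\mapsto\beta-\mathrm{adj}(\nabla^2F_a)\nabla F_a/\psi(\det\nabla^2F_a).$$
Here $\mathrm{adj}$ is the adjugate, $\kappa>0$ is a small constant, and $\psi\ge\kappa/2$ is a fixed smooth function with $\psi(x)=x$ for $x\ge\kappa$. Call the result $\beta_a^{(k)}(Q)$. If $S_a$ is empty, then $g_a=0$.

2. *Score.* Define
$$\Phi_k(Q)=\int\chi\,Z_{rs}\prod_{a\in\{r,s\}}\{1-\tanh g_a(\beta_a^{(k)}(Q))\}\,dQ.$$

3. *Jackknife.* Let $Q_M$ be the empirical distribution of the first $M$ pairs in one batch. Put
$$\hat\Phi_k=\sum_{l=1}^qa_l\Phi_k(Q_{lN'}),\qquad a_l=\prod_{l'\le q,\ l'\ne l}\frac{l}{l-l'}.$$
Compute $\hat\Phi'_k$ in the same way from the other batch.

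4. *Selection.* Form $\hat E_i$ by adding to $\hat E_{i-1}$ every pair with $T_{rs}=K^{-1}\sum_k\langle\hat\Phi_k,\hat\Phi'_k\rangle>\lambda_i$. The thresholds $\lambda_i$ are given in Proposition 2.

The output is $\hat E=\hat E_{2q}$. The procedure stops early if some degree exceeds $d$.

## 3 Consistency of Edge Recovery

### 3.1 Assumptions

The following conditions are imposed at every node of every class.

**Assumption 1** (*Bounded variance*) $\operatorname{tr}\operatorname{Cov}\{B_r(x_r)\}\le1$.

**Assumption 2** (*Non-degenerate margins*) For some $\rho\in(0,1]$ and all unit vectors $v$, $\Pr(|v^\top U_r|\ge\rho)\ge\rho$.

Both conditions concern one variable at a time. Any common variance bound reduces to Assumption 1 by rescaling. By the Paley–Zygmund inequality, Assumption 2 holds if $B_r$ has bounded fourth moments and its covariance is bounded below.

**Assumption 3** (*Bounded joint width*) For some $W\ge b\ge1$,
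$$\sum_{t\ne r}\max_k\|\theta^{(k)}_{rt}\|\le W,\qquad\|\theta^{(k)}_{rt}\|\le b,\qquad\operatorname{tr}\operatorname{Cov}\Big\{\sum_{t\ne r}\theta_{rt}^{(k)}B_t(x_t)\Big\}\le b^2.$$

**Assumption 4** (*Bounded degree*) The graph $E_\cup$ has maximum degree at most $d$.

Under Assumption 1, the first inequality of Assumption 3 implies the other two with $b=W$. It asks the classes to share the locations of their interactions, and leaves signs and values free. Liu and Zhang [15] do not assume a width bound, so the two sets of conditions are not nested. Their strong convexity, irrepresentability, exponential moment and smoothness conditions are not needed here.

### 3.2 Edge Selection Consistency Results

**Proposition 1** *Under Assumptions 1–3, there is $C_1=C_1(m,\rho,b)$ such that, for all $K\geq 1$ and $n\ge4$, the estimator (3) has the following properties with probability at least $1-\delta$.*

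1. *Consistency. For all $r<s$ and all $j\le K$,*
$$M_j\big[\|\hat\theta_{rs}^{(k)}-\theta_{rs}^{(k)}\|\big]\le C_1W\varepsilon_j.$$
2. *Edge selection consistency. Suppose every nonzero block $\theta_{rs}^{(k)}$ has norm at least $\alpha$, and select an edge when $\|\hat\theta_{rs}^{(k)}\|>\alpha/2$. If*
$$n\ge32C_1^2W^2\alpha^{-2}\{\log(eK/j)+L/j\},$$
*then every vertex pair is misclassified in fewer than $j$ classes.*

At $j=1$, this gives the exact recovery conclusion of [15] with $W^2\alpha^{-2}\log(Kp/\delta)$ in place of (1). The gain from integration appears as $j$ grows. When $j$ is a fixed fraction of $K$, the cost of the dimension is divided by $K$. No degree bound is involved.

Proposition 1 always needs $n\gtrsim\alpha^{-2}$. The union graph can be learned from much smaller classes.

**Proposition 2** *Suppose Assumptions 1–4 hold and $n\ge16q^2$. Put $\eta^2=(L/K+\sqrt{L/K})/n$. There are constants $\kappa,A_1,\dots,A_{2q},C_2$, depending only on $(m,\rho,W,d,q)$, such that with $\lambda_i=A_i(\eta^2+n^{-i/2})$ the following hold with probability at least $1-2\delta$.*

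1. *No false edges: $\hat E\subseteq E_\cup$.*
2. *Every pair outside $\hat E$ has $\mathrm{rms}[\theta_{rs}^{(k)}]^2\le C_2(\eta^2+n^{-q})$.*

*Furthermore, suppose $\mathrm{rms}[\theta_{rs}^{(k)}]\ge\alpha$ on $E_\cup$, where $\alpha\le1$. For a constant $C_3$ with the same dependence, $\hat E=E_\cup$ once*
$$n\ge C_3\Big\{\frac1{\alpha^2}\Big(\frac LK+\sqrt{\frac LK}\Big)+\alpha^{-2/q}\Big\}. \tag{4}$$

For the converse, let $\mathcal I_\alpha$ consist of the $K$-tuples of Ising models on $\{\pm1\}^p$ with no external field, couplings in $\{0,\pm\alpha\}$, and at most one edge in $E_\cup$. For $\alpha\le1$, they satisfy Assumptions 1–4 with $\rho=1/2$ and $m=b=W=d=1$.

**Proposition 3** *Consider any procedure that succeeds with probability at least $1-\delta$ throughout $\mathcal I_\alpha$.*

1. *If success means misclassifying every pair in fewer than $j$ classes, where $j\le\max(1,K/24)$, then*
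$$n\ge\tfrac1{20}\alpha^{-2}\{\log(eK/j)+L/j\}.$$
2. *If success means recovering $E_\cup$, then*
$$n\ge\alpha^{-2}\max\{L/(2K),\sqrt{L/K}\}.$$
*This holds even if all $K$ graphs are known to coincide.*

For fixed model constants, Proposition 1 is therefore sharp jointly in $\alpha,p,K,j$ and $\delta$ over this range of $j$. Condition (4) is sharp whenever $K\le L\alpha^{-4+4/q}$. Since $q$ is arbitrary, the exponent can be taken arbitrarily close to that of $K=L\alpha^{-4}$, where the lower bound has fallen to one observation per class.

## 4 Algorithm

### 4.1 Computation

The function $\Gamma_j$ is jointly convex, because $\hat\ell_{kj}$ and $-\mathrm{Ent}$ are convex and $M_j$ is convex and monotone. It is evaluated by sorting. Hence (2) and (3) are convex programs of polynomial size over explicit compact sets, and the ellipsoid method reaches the required accuracy in polynomial time. Section 2.3 needs $O(q^3)$ Newton steps per vertex pair and class, each in dimension at most $dm^2$.

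### 4.2 Selection of Tuning Parameters

The estimator (3) needs only $\delta$ and valid bounds $\rho,b,W$. The refinement also needs $d$, $q$ and thresholds. The proofs determine $C_1$, $\kappa$ and then $A_1,A_2,\dots$ from these bounds and $m$. We make no claim about cross-validated choices.

## 5 Conclusion and Discussion

The value of data integration depends on the target. Exact recovery of every class-specific graph gains nothing in order, even for very sparse models. Allowing fewer than $j$ errors per pair divides the cost of the dimension by $j$. For the union graph, additional classes keep helping after the class size falls below $\alpha^{-2}$.

We do not know whether the term $\alpha^{-2/q}$ in (4) can be removed. Our constants are large, and their dependence on $m,\rho,b,W,d,q$ is not optimized, although some exponential dependence on the width is unavoidable [19]. Node potentials are eliminated and not estimated. The results are theoretical, and the estimators have not been evaluated numerically.

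## Supplementary Information

We omit the class index when only one class is involved, and put $\Lambda=bR^2$.

### S.1 Averaging over Swaps

Let $\tau_r$ exchange $x_r$ and $x'_r$. It changes the sign of $U_r$ and preserves the product base measure. Put $J_{rs}=\langle\theta_{rs},Z_{rs}\rangle$ and $H_r=\sum_{t\ne r}J_{rt}$. With $B'_r=B_r(x'_r)$,
$$B_r^\top\theta_{rs}B_s+B_r'^\top\theta_{rs}B'_s=\tfrac12(B_r+B_r')^\top\theta_{rs}(B_s+B'_s)+J_{rs}.$$
So the density of $\omega$ is $f=f_0\exp(\sum_{r<s}J_{rs})$, where $f_0$ is invariant under all swaps. In particular, $f\circ\tau_r=fe^{-2H_r}$.

An expectation is unchanged if its integrand is replaced by the $f$-weighted average over an orbit of swaps. For $\tau_r$ alone, the weights are $(1\pm\tanh H_r)/2$. Hence
$$\mathbb E[(1-\tanh H_r)Y]=0\quad\text{for integrable }Y\text{ with }Y\circ\tau_r=-Y. \tag{S1}$$

Now fix $r,s$, and write $Z=Z_{rs}$, $J=J_{rs}$, $h=H_r-J$ and $h'=H_s-J$. The orbit point at which $(U_r,U_s)$ becomes $(\sigma U_r,\sigma'U_s)$ has weight
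$$\pi(\sigma,\sigma')=\frac{e^{\sigma\sigma'J}(1+\sigma\tanh h)(1+\sigma'\tanh h')}{4\zeta},\qquad e^{-|J|}\le\zeta\le e^{|J|}.$$

Let $g$ be odd under $\tau_r$ and invariant under $\tau_s$, and let $g'$ have the reverse properties. Let $\chi\le\chi_r\chi_s$ be an indicator invariant under both swaps. Put
$$w=\chi(1-\tanh g)(1-\tanh g'),$$
$$\mathcal A=(1-\tanh h\tanh g)(1-\tanh h'\tanh g'),\qquad \mathcal D=(\tanh h-\tanh g)(\tanh h'-\tanh g').$$
For $\sigma=\pm1$, the two numbers $(1+\sigma\tanh h)(1-\sigma\tanh g)/2$ have sum $1-\tanh h\tanh g$ and difference $\tanh h-\tanh g$. Also $e^{\sigma\sigma'J}=\cosh J+\sigma\sigma'\sinh J$. Orbit averaging therefore gives
$$\mathbb E[we^{-J}Z]=\mathbb E[\chi\zeta^{-1}\mathcal DZ], \tag{S2}$$
$$\mathbb E[wZ]=\mathbb E[\chi\zeta^{-1}(\mathcal A\sinh J+\mathcal D\cosh J)Z], \tag{S3}$$
$$\mathbb E[w\langle\Delta,Z\rangle^2]\ge e^{-2\Lambda}\,\mathbb E[\chi\mathcal A\langle\Delta,Z\rangle^2]. \tag{S4}$$

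Finally, let $G_{rs}$ be the event that $\|U_a\|\le R$ and $\|\sum_{t\ne r,s}\theta_{at}U_t\|\le2bR$ for both $a=r,s$. It is invariant under $\tau_r$ and $\tau_s$. On it, $|J|\le\Lambda$ and $|h|,|h'|\le2\Lambda$. Since $1-|\tanh z|\ge e^{-2|z|}$, for any $g,g'$ we have
$$\mathcal A\ge e^{-8\Lambda}\quad\text{and}\quad\pi\ge e^{-10\Lambda}/4\quad\text{on }G_{rs}. \tag{S5}$$

### S.2 Two Lemmas

**Lemma 1** *Let $S$ be a set of nodes with $\rho^2R^2\ge2(5+|S|)$. For every matrix $\Delta$,*
$$\mathbb E\Big[\mathbb 1_{G_{rs}}\prod_{t\in S}\chi_t\,\langle\Delta,Z_{rs}\rangle^2\Big]\ge\frac{\rho^6e^{-4\Lambda}}{2m}\|\Delta\|^2.$$

*Proof* Let $\mathcal E$ be the event that $G_{rs}$ holds, $\chi_t=1$ on $S$, and $|U_r^\top\Delta U_s|\ge\rho^2\|\Delta\|_{\rm op}$. Draw further independent observations $y,y'$. Let $\tau$ exchange $x_r$ with $y_r$ and $x_r'$ with $y'_r$. It multiplies the joint density by $e^{-D}$, where $D=2H_r(x,y)+2H_r(x',y')$. Therefore
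$$\Pr(\mathcal E)\ge e^{-4\Lambda}\{\Pr(\tau^{-1}\mathcal E)-\Pr(D>4\Lambda)\}.$$
Cauchy–Schwarz gives $\mathbb E|H_r|\le b$, so the last probability is at most $R^{-2}$.

After applying $\tau$, the vector $U_r$ keeps its law and is independent of the other $U_t$, which are unchanged. Apply Assumption 2 to $U_s$ along the top right singular vector of $\Delta$, and then to $U_r$ along $\Delta U_s$. This shows that the last condition in $\mathcal E$ has probability at least $\rho^2$.

Each of the other $4+|S|$ conditions fails with probability at most $R^{-2}$, by Markov's inequality for second moments. Thus $\Pr(\mathcal E)\ge e^{-4\Lambda}\rho^2/2$. The claim follows from $\|\Delta\|^2_{\rm op}\ge\|\Delta\|^2/m$. ∎

Put $L_j=Nj\varepsilon_j^2=j\log(eK/j)+L$. Since $\binom Kj\le(eK/j)^j$,
$$\sum_j\binom Kje^{-3L_j}\le(\delta/p)^3\sum_{j\ge1}e^{-2j}\le\delta_0:=\frac{(\delta/p)^3}6. \tag{S6}$$

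**Lemma 2** *For each $j\in\mathcal J$, let $Y_{ki}^{[j]}$, $k\le K$, $i\le N$, be independent centered vectors of dimension at most $D$. Suppose $\mathbb E\|Y_{ki}^{[j]}\|^2\le v^2$ and $\|Y_{ki}^{[j]}\|\le v/\varepsilon_j$. Then, for $|A|=j$,*
$$\mathbb E\exp\Big\{\frac{\varepsilon_j}{2v}\sum_{k\in A}\Big\|\sum_iY^{[j]}_{ki}\Big\|\Big\}\le e^{3DL_j}.$$
*With probability at least $1-\delta_0$, we have $M_j[\|N^{-1}\sum_iY_{ki}^{[j]}\|]\le12Dv\varepsilon_j$ for all $j\in\mathcal J$.*

*Proof* A norm is at most twice the largest inner product with a $1/2$-net of the unit sphere, and such a net needs at most $5^D$ points. Fix one net point $z_k$ for each $k\in A$. The variable $y=\varepsilon_j\langle z_k,Y_{ki}^{[j]}\rangle/v$ is centered and $|y|\le1$, so $\mathbb Ee^y\le1+\mathbb Ey^2\le e^{\varepsilon_j^2}$. The expectation is thus at most $5^{Dj}e^{L_j}\le e^{3DL_j}$. Markov's inequality and (S6) give the second claim. ∎

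### S.3 Proof of Proposition 1

Here $c,C>0$ depend only on $(m,\rho,b)$. For $j\notin\mathcal J$, the error is at most $2b\le2W\varepsilon_j$. We therefore consider only $j\in\mathcal J$.

**Step 1: uniform deviations.** Fix $r$, and let
$$\ell_k(\beta)=\mathbb E\varphi\Big(\chi_r\sum_{t\neq r}\langle\beta_t^{(k)},Z_{rt}\rangle\Big).$$
Assumption 1 gives
$$\|Z_t^{[j]}\|\le R/\varepsilon_j,\qquad\mathbb E\|Z_t^{[j]}\|^2\le R^2,\qquad\mathbb E\|\chi_rZ_{rt}-Z_t^{[j]}\|\le R\varepsilon_j.$$
As $\varphi$ is 2-Lipschitz, $|\mathbb E\hat\ell_{kj}-\ell_k|\le2WR\varepsilon_j$ on $\mathcal C$.

We use the contraction inequality [13, Theorem 4.12]. For independent random signs $\sigma_i$, 1-Lipschitz functions $f_i$ vanishing at zero, and convex increasing $F$, it states that
$$\mathbb EF\Big(\tfrac12\sup_z\Big|\sum_i\sigma_if_i(z_i)\Big|\Big)\le\mathbb EF\Big(\sup_z\Big|\sum_i\sigma_iz_i\Big|\Big),$$
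where $z$ ranges over a bounded set.

For $|A|=j$, let $X_A=N\sup_{\mathcal C}|\sum_{k\in A}(\hat\ell_{kj}-\mathbb E\hat\ell_{kj})|$. Symmetrization, contraction with $f_i=(\varphi-\varphi(0))/2$, and the definition of $\mathcal C$ give, for $\lambda>0$,
$$\mathbb Ee^{\lambda X_A}\le\mathbb E\exp\Big\{8\lambda W\max_t\sum_{k\in A}\Big\|\sum_i\sigma_{ki}Z_t^{[j]}(\omega_{ki})\Big\|\Big\}.$$
At $\lambda=\varepsilon_j/(16WR)$, Lemma 2 bounds this by $pe^{3m^2L_j}\le e^{4m^2L_j}$. By Markov's inequality and (S6), with probability at least $1-\delta_0$,
$$\sup_{\beta\in\mathcal C}\max_{|A|=j}\Big|\frac1j\sum_{k\in A}\{\hat\ell_{kj}(\beta)-\ell_k(\beta)\}\Big|\le CW\varepsilon_j\quad\text{for all }j\in\mathcal J. \tag{S7}$$

**Step 2: the pilot.** Let $\theta\in\mathcal C$ denote the true blocks at $r$. We have $\varphi(z)\ge\mathrm{Ent}(u)-2uz$ for all $u\in[0,1]$. Apply this to each summand of $\hat\ell_{kj}(\theta)$. The width bound and the properties of $M_j$ then give, for all $(\beta,u)$,
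$$M_j[\hat\ell_{kj}(\beta)-\hat\ell_{kj}(\theta)]\le\Gamma_j(\beta,u). \tag{S8}$$

Take $u^*_{ki}=\{1-\tanh(\chi_rH_r)\}/2$, evaluated at $\omega_{ki}$. This uses the untruncated field, so $u^*Z_t^{[j]}$ is exactly centered by (S1). Since $\varphi(z)=-\log\{(1+\tanh z)/2\}$, averaging over $\tau_r$ gives $\mathbb E\,\mathrm{Ent}(u^*_{ki})=\ell_k(\theta)$.

Apply Lemma 2 to the centered entropies and, for each $t$, to $2u^*Z_t^{[j]}$. Together with (S7), this yields $\Gamma_j(\theta,u^*)\le CW\varepsilon_j$ for all $j\in\mathcal J$. The solution of (2) inherits this bound, with a larger $C$. By (S8) and two more uses of (S7), the excess risks $\mathcal R_{rk}=\ell_k(\hat\beta_r)-\ell_k(\theta)$ satisfy
$$M_j[\mathcal R_{rk}]\le CW\varepsilon_j. \tag{S9}$$

**Step 3: the bias is linear in the excess risk.** Condition on the first fold, and fix $k$ and $(r,s)$. Let $g,g'$ be the two sums defining $w$ in Sect. 2.2, and put $\hat J=\langle\hat\beta_{rs},Z\rangle$. Averaging over $\tau_r$ expresses $\mathcal R_{rk}$ as an expected Bernoulli Kullback–Leibler divergence. Pinsker's inequality gives
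$$\mathbb E[\chi_r\{\tanh(g+\hat J)-\tanh(h+J)\}^2]\le2\mathcal R_{rk}. \tag{S10}$$

On the four-point orbit, the difference in braces equals $\pm\{\tanh(g+\sigma'\hat J)-\tanh(h+\sigma'J)\}$. For one value of $\sigma'$, the two arguments differ by at least $|\hat J-J|$. On $G_{rs}$ we have $|h+\sigma'J|\le3\Lambda$ and $|\hat J-J|\le2\Lambda$. By monotonicity of $\tanh$, the difference for that $\sigma'$ has magnitude at least $\operatorname{sech}^2(5\Lambda)|\hat J-J|$. Hence (S5), (S10) and Lemma 1 give
$$\|\hat\beta_{rs}-\theta_{rs}\|^2\le C\mathcal R_{rk}.$$

Next, $\operatorname{sech}^2z\le e^{2|J|}\operatorname{sech}^2(z+J)$. So when $\chi_r\chi_s=1$,
$$|\tanh g-\tanh h|\le e^{2\Lambda}\{|\tanh(g+\hat J)-\tanh(h+J)|+R^2\|\hat\beta_{rs}-\theta_{rs}\|\}.$$
It follows that $\mathbb E[\chi_r\chi_s(\tanh g-\tanh h)^2]\le C\mathcal R_{rk}$, and likewise at $s$. By (S2) and Cauchy–Schwarz,
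$$\|\mathbb E[we^{-J}Z]\|\le C(\mathcal R_{rk}+\mathcal R_{sk}). \tag{S11}$$

**Step 4: the final estimate.** Let $\hat V_k$ and $\hat\Sigma_k$ be the second-fold averages of $we^{-J}Z$ and $w\,\mathrm{vec}(Z)\mathrm{vec}(Z)^\top$. By (S4), (S5) and Lemma 1, $\mathbb E\hat\Sigma_k\succeq cI$.

Put $\Delta_k=\mathrm{vec}(\hat\theta_{rs}^{(k)}-\theta_{rs}^{(k)})$, so that $\|\Delta_k\|\le2b$. Taylor's theorem and near-optimality in (3) give
$$\tfrac12e^{-\Lambda}\Delta_k^\top\hat\Sigma_k\Delta_k\le\|\hat V_k\|\|\Delta_k\|+1/N.$$
Replacing $\hat\Sigma_k$ by its mean changes the quadratic form by at most $2b\|\hat\Sigma_k-\mathbb E\hat\Sigma_k\|\|\Delta_k\|$. Consequently,
$$\|\Delta_k\|\le C\{\|\mathbb E\hat V_k\|+\|\hat V_k-\mathbb E\hat V_k\|+\|\hat\Sigma_k-\mathbb E\hat\Sigma_k\|+N^{-1/2}\}.$$
Apply $M_j$. The first term is controlled by (S9) and (S11). The next two are centered averages of bounded variables, to which Lemma 2 applies. The last is at most $\varepsilon_j$.

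We have used $2p^2$ events, each failing with probability at most $\delta_0$. This proves part 1. A misclassified class has error at least $\alpha/2$, and $N>n/8$, so part 2 follows. ∎

### S.4 Proof of Proposition 2

Constants now depend on $(m,\rho,W,d,q)$. We condition on the first half of the data and work on the event of Proposition 1. Then $\hat E_0\subseteq E_\cup$, and every pair outside $\hat E_0$ has $M_j[\|\theta_{rs}^{(k)}\|]\le2C_1W\varepsilon_j$ for all $j$.

Put $v_i=\eta^2+n^{-i/2}$. We show by induction that
$$\hat E_i\subseteq E_\cup,\qquad\mathrm{rms}[\theta_{rs}^{(k)}]^2\le Cv_i\quad\text{for }(r,s)\notin\hat E_i. \tag{S12}$$
The constant may grow in each of the $2q$ rounds. The case $i=0$ follows from $\|\theta_{rs}^{(k)}\|\le W$.

Assume (S12) for $i-1$, condition on the earlier rounds, and fix $(r,s)\notin\hat E_{i-1}$. Define the starting error and the omitted mass by
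$$y_k=\sum_{a\in\{r,s\}}\sum_{t\in S_a}\|\hat\theta_{at}^{(k)}-\theta_{at}^{(k)}\|,\qquad z_k=\sum_{a\in\{r,s\}}\sum_{t\notin S_a\cup\{a\}}\|\theta_{at}^{(k)}\|.$$
Each sum involves at most $2d$ edges of $E_\cup$. Hence
$$y_k+z_k\le C,\qquad M_j[y_k+z_k]\le C\varepsilon_j\ \text{ for all }j,\qquad\mathrm{rms}[z_k]^2\le Cv_{i-1}. \tag{S13}$$

**Step 1: Newton steps in the population.** Let $P_k$ be the law of a pair from class $k$. Put $F=F_r(\cdot,P_k)$ and $\theta^\circ=(\theta_{rt})_{t\in S_r}$. By (S1),
$$\nabla_tF(\theta^\circ)=-\mathbb E[\chi\{\tanh H_r-\tanh g_r(\theta^\circ)\}Z_{rt}],$$
so $\|\nabla F(\theta^\circ)\|\le Cz_k$.

Suppose $\|\beta-\theta^\circ\|\le1$. Then $g_r(\beta)$ is bounded on $\{\chi=1\}$, and so
$$\nabla^2F(\beta)[\Delta,\Delta]\ge c\,\mathbb E[\chi g_r(\Delta)^2].$$
Choose $t\in S_r$ with the largest $\|\Delta_t\|$. The swap $\tau_t$ flips only the summand $\langle\Delta_t,Z_{rt}\rangle$ of $g_r(\Delta)$. At one of the two orbit points, therefore, $|g_r(\Delta)|\ge|\langle\Delta_t,Z_{rt}\rangle|$. On $G_{rt}$, both points have weight at least $e^{-6\Lambda}/2$. Lemma 1, applied with the at most $2d$ other nodes appearing in $\chi$, gives $\nabla^2F(\beta)\succeq cI$.

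This $c$ does not depend on $\kappa$. Taking $\kappa=\min(1,c)^{dm^2}$ makes the update an ordinary Newton step. As $F$ has bounded third derivatives, the next iterate satisfies
$$\|\beta^+-\theta^\circ\|\le C(\|\beta-\theta^\circ\|^2+z_k).$$
The same bound holds when $\|\beta-\theta^\circ\|>1$, because every safeguarded step has bounded length. Since $y_k,z_k\le C$ and $2^q\ge q$, the error after $q$ steps is at most $C(y_k^q+z_k)$. The argument at $s$ is identical.

**Step 2: the population score.** By (S3), $\Phi_k(P_k)=\Psi_k+D_k$, where
$$\Psi_k=\mathbb E[\chi\zeta^{-1}\mathcal A\sinh(J)Z],\qquad D_k=\mathbb E[\chi\zeta^{-1}\mathcal D\cosh(J)Z].$$
Since $J\sinh J\ge J^2$ and $\mathcal A\ge0$, (S5) and Lemma 1 give $\langle\theta_{rs}^{(k)},\Psi_k\rangle\ge c\|\theta_{rs}^{(k)}\|^2$. Thus
$$\|\Psi_k\|\ge c\|\theta_{rs}^{(k)}\|,\qquad\Psi_k=0\ \text{ if }\theta_{rs}^{(k)}=0. \tag{S14}$$
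By Step 1 and Assumption 1, both $\chi(h-g_r)$ and $\chi(h'-g_s)$ have $L^2$ norm at most $C(y_k^q+z_k)$. Hence $\|D_k\|^2\le C(y_k^{4q}+z_k^4)$.

Relabel the classes so that $y_k+z_k$ is decreasing. By (S13),
$$(y_k+z_k)^2\le C\min\{1,(\log(eK/k)+L/k)/n\}.$$
Split the classes into three groups.

- Classes with $k\le Ke^{-\sqrt n}$ contribute at most $Ce^{-\sqrt n}$ to $\mathrm{rms}[D_k]^2$.
- Other classes with $k\le L/\sqrt n$ have $\log(eK/k)\le2L/k$, so $\|D_k\|^2\le C\min\{1,(L/(nk))^2\}$. Since $\sum_k\min\{1,(x/k)^2\}\le2x$, they contribute at most $CL/(nK)$.
- All remaining classes have $(y_k+z_k)^2\le Cn^{-1/2}$. They contribute at most $C(n^{-q}+n^{-1/2}\mathrm{rms}[z_k]^2)$.

As $i\le2q$, these bounds and (S13) give
$$\mathrm{rms}[D_k]^2\le Cv_i. \tag{S15}$$

**Step 3: the jackknife.** The integrands of $\nabla F_a$, $\nabla^2F_a$ and the score are bounded, as are their $\beta$-derivatives of each order. The Newton increment is a smooth function of $(\nabla F_a,\nabla^2F_a)$, which ranges over a bounded set. By the chain rule, each derivative $\mathrm D^l\Phi_k(Q)$ is integration against a bounded kernel in $l$ variables. The bound is uniform in the distribution $Q$ and the starting value.

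We claim that, for coefficients $b_{kl}$ not depending on $M$,
$$\mathbb E\Phi_k(Q_M)=\Phi_k(P_k)+\sum_{l=1}^{q-1}b_{kl}M^{-l}+O(M^{-q}). \tag{S16}$$
Expansions of this kind appear in [4]. We include a proof for our setting.

Let $\xi_a$ be the point mass at the $a$th pair minus $P_k$. For $x\in[0,1]$, put $Q^x=P_k+(x/M)\sum_{a\le M}\xi_a$ and $\phi(x)=\mathbb E\Phi_k(Q^x)$. Then
$$\phi^{(l)}(x)=M^{-l}\sum_{a_1,\dots,a_l}\mathbb E\,\mathrm D^l\Phi_k(Q^x)[\xi_{a_1},\dots,\xi_{a_l}].$$
Suppose exactly $v$ indices occur once in a tuple. If any nonempty subset of the corresponding $\xi_a$ is deleted from $Q^x$, the expectation vanishes by independence and centering. The term therefore equals the expected alternating sum over all such deletions, including the empty one. This is a mixed difference of order $v$, with increments of total variation norm at most $2/M$. So it is $O(M^{-v})$.

There are $O(M^{v+(l-v)/2})$ such tuples. Hence $\|\phi^{(l)}(x)\|\le CM^{-l/2}$ for $l\le2q$.

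At $x=0$, a term depends only on the pattern of ties among its indices, and vanishes if some index occurs once. A pattern with $u$ blocks occurs $M(M-1)\cdots(M-u+1)$ times. So for $l\ge1$, $\phi^{(l)}(0)$ is a polynomial in $1/M$ with bounded coefficients and no constant term. Taylor's theorem with remainder of order $2q$ proves (S16).

The $a_l$ are the Lagrange weights for evaluating at zero from the nodes $1,1/2,\dots,1/q$. They sum to one and cancel the powers $M^{-1},\dots,M^{-(q-1)}$. With $\mu_k=\mathbb E\hat\Phi_k$, we get $\|\mu_k-\Phi_k(P_k)\|\le Cn^{-q}$. By (S15),
$$\mathrm{rms}[\mu_k-\Psi_k]^2\le Cv_i. \tag{S17}$$

**Step 4: selection.** Changing one pair changes $\hat\Phi_k$ by at most $C/n$. By the bounded differences inequality [2], each coordinate of $X_k=\hat\Phi_k-\mu_k$ is sub-Gaussian with variance factor $C/n$. The same holds for its independent copy $X'_k$. We have
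$$T_{rs}-\mathrm{rms}[\mu_k]^2=\frac1K\sum_k\langle\mu_k,X_k+X_k'\rangle+\frac1K\sum_k\langle X_k,X'_k\rangle.$$
The first average is sub-Gaussian with variance factor $C\,\mathrm{rms}[\mu_k]^2/(nK)$. The second is an average of independent centered sub-exponential variables of scale $C/n$. By Bernstein's inequality [2], with probability at least $1-\delta/(2qp^2)$,
$$|T_{rs}-\mathrm{rms}[\mu_k]^2|\le C\,\mathrm{rms}[\mu_k]\sqrt{\frac L{nK}}+C\eta^2\le\tfrac12\mathrm{rms}[\mu_k]^2+C'\eta^2.$$

If $(r,s)\notin E_\cup$, then (S14) and (S17) give $T_{rs}\le Cv_i$. This constant does not depend on $A_i$. Choosing $A_i$ equal to it excludes false edges.

If $T_{rs}\le A_iv_i$, then $\mathrm{rms}[\mu_k]^2\le Cv_i$. The same two displays give $\mathrm{rms}[\theta_{rs}^{(k)}]^2\le Cv_i$.

A union bound over pairs and rounds completes the induction. Taking $i=2q$ in (S12) proves both parts. Under (4) with $C_3$ large, the bound in part 2 is below $\alpha^2$, so no edge is missed. ∎

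### S.5 Proof of Proposition 3

Let $P_0$ be the law of the data when all graphs are empty. Suppose $\mathsf M$ alternatives have success events that are disjoint from one another and from that of $P_0$. Then one of them, $P_1$, has a success event $\mathcal E$ with
$$P_1(\mathcal E)\ge3/4,\qquad P_0(\mathcal E)\le\delta/\mathsf M. \tag{S18}$$

**Part 1.** Form $2j-1$ disjoint blocks of $h=\lfloor K/(2j-1)\rfloor$ classes. A word in $\{1,\dots,h\}^{2j-1}$ selects one class from each block. A Hamming ball of radius $j-1$ contains at most $(4h)^{j-1}$ words. Greedy packing therefore gives at least $h^j/4^{j-1}$ words at mutual distance at least $j$.

For each such word and each vertex pair, place the coupling $\alpha$ on that pair in the selected classes. Any two of these models, or one of them and the empty model, differ at some pair in at least $2j-1$ classes. Their success events are therefore disjoint.

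If $j=1$, there are $K$ words. If $2\le j\le K/24$, then $h\ge\max\{12,K/(4j)\}$, so $\log(h/4)\ge\frac15\log(eK/j)$. In both cases, $\binom p2\ge p$ gives $\log(\mathsf M/\delta)\ge L_j/5$.

One observation from a selected class contributes divergence $\alpha\tanh\alpha-\log\cosh\alpha\le\alpha^2/2$. The data processing inequality and (S18) yield
$$nj\alpha^2\ge\mathrm{KL}(P_1\|P_0)\ge\tfrac34\log(\mathsf M/\delta)-\log2\ge\tfrac14\log(\mathsf M/\delta)\ge L_j/20.$$

**Part 2.** We use the random-sign method [11]. For each vertex pair, take the mixture in which its $K$ couplings are independent and uniform on $\{\pm\alpha\}$. All classes then have the same graph, and $\mathsf M=\binom p2$. With $x=\tanh^2\alpha$,
$$\mathbb E_0\Big(\frac{dP_1}{dP_0}\Big)^2=\Big\{\frac{(1+x)^n+(1-x)^n}2\Big\}^K\le\cosh^K(n\alpha^2).$$
By (S18) and Cauchy–Schwarz, the left side is at least $\frac9{16}p/\delta\ge e^{L/2}$. Since $\log\cosh z\le\min(z,z^2/2)$ for $z\ge0$, we obtain both $n\alpha^2\ge L/(2K)$ and $n\alpha^2\ge\sqrt{L/K}$. ∎
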